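# Heterogeneous-Agent Mirror Learning: Sharp Rates, Policy Convergence, and the Role of the Update Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous-Agent Mirror Learning (HAML) is a template for cooperative multi-agent reinforcement learning in which agents update one after another. Its fundamental theorem asserts that, under a random update order, every limit point of the policies is a Nash equilibrium. We strengthen this theorem in three ways. First, we bound the total number of iterations whose Nash gap exceeds $\varepsilon$, uniformly over all games of a given size and discount. The bound is $O(\log(1/\varepsilon))$ in expectation for HATRPO and $O(1/\varepsilon)$ for Euclidean drifts, with no non-degeneracy assumption. Second, for drifts of any order $q>1$, the policies themselves converge along a path of finite length. Under a mild further condition the limit is a Nash equilibrium. The drifts may be non-smooth, may differ between agents and iterations, and may be singular at the boundary. Third, we determine when this convergence needs a random order: it holds for every sequence of orders if and only if $q\le2$. We also show that HATRPO with a fixed order can stay away from equilibrium forever.

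## 1 Introduction

In cooperative multi-agent reinforcement learning, agents that improve their policies simultaneously can lower their common return. Kuba et al. (2022a) avoid this with a sequential update scheme, in which each agent accounts for the updates made before its own. Building on mirror learning (Kuba et al., 2022b), Zhong et al. (2024) develop the scheme into the HAML template. Their Fundamental Theorem states that the return improves monotonically, that the values converge to those of a Nash equilibrium, and that all limit points of the policies are Nash equilibria.

This guarantee has three limitations. Firstly, it gives no rate. Secondly, it allows the policies to wander among equilibria forever. Lastly, its proof draws a new random order at each iteration, and does not show whether this is needed.

We address all three. Theorem 6 turns the guarantee into an iteration bound with optimal dependence on the accuracy. Its hypothesis follows from the continuity on which the original proof relies. Theorem 8 gives convergence to a single equilibrium from bounds on the size of the drift, with no restriction on step sizes. Theorem 10 shows that a random order becomes necessary for this as soon as the drift is flatter than quadratic.

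Both positive results rest on one geometric fact. The values of all near-equilibrium policies lie in a bounded number of short intervals, and a monotone algorithm crosses each interval only once.

## 2 Preliminaries

### 2.1 Problem Formulation and Notation

**Definition 1.** A cooperative Markov game has $n$ agents, a set of $S$ states, finite action sets $\mathcal A^i$, a common reward $r\in[0,1]$, a transition kernel $P$, a discount $\gamma\in[0,1)$ and a positive initial distribution $d$. Its *format* is $(n,S,|\mathcal A^1|,\dots,|\mathcal A^n|,\gamma)$.

Put $H=1/(1-\gamma)$. A joint policy $\pi=(\pi^1,\dots,\pi^n)$ has value functions $V_\pi,Q_\pi$, joint advantage $A_\pi=Q_\pi-V_\pi$, and a discounted state measure $\rho_\pi$ of total mass $H$. The norm $\|\cdot\|$ on policies is the $\ell_1$ norm over all coordinates. We write

$$A^i_\pi(s,a)=\mathbb E_{\mathbf a^{-i}\sim\pi^{-i}}\big[A_\pi(s,a,\mathbf a^{-i})\big],\qquad G(\pi)=\max_{i,s,a}A^i_\pi(s,a),\qquad F(\pi)=\sum_sV_\pi(s).$$

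We call $G\in[0,H]$ the *Nash gap*. It vanishes exactly at Nash equilibria. By the performance difference lemma, no agent can gain more than $HG(\pi)$ by deviating, from any starting state.

### 2.2 HAML and Its Existing Guarantee

In iteration $k$ every agent updates once. At the turn of agent $i$, let $\bar Q(s,a)$ be the expectation of $Q_{\pi_k}(s,a,\mathbf a^{-i})$ when its predecessors use their new policies and its successors their old ones. The agent sees the advantage

$$B^i_k(s,a)=\bar Q(s,a)-\sum_{a'}\pi^i_k(a'|s)\bar Q(s,a').$$

It chooses as $\pi^i_{k+1}$ any maximiser, assumed to exist, of

$$\mu\longmapsto\sum_s\beta_k(s)\sum_a\mu(a|s)B^i_k(s,a)-R^i_k(\mu).\tag{1}$$

Here $\beta_k$ is the sampling distribution. The *cost* $R^i_k(\mu)$ is the expected drift when $\mu$ lies in the agent's neighbourhood, and is $+\infty$ otherwise. Let $M^i_k$ be the maximum in (1).

Throughout, we assume the following properties, all of which Zhong et al. (2024) also use.

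- $R^i_k\ge0$ and $R^i_k(\pi^i_k)=0$. In particular $M^i_k\ge0$.
- Resetting $\mu(\cdot|s)$ to $\pi^i_k(\cdot|s)$ at one state does not increase $R^i_k(\mu)$. This is used in their Appendix E.
- $\beta_k(s)\ge\beta$ for a constant $\beta>0$. In their setting this follows from positivity, continuity and compactness.

The costs and sampling distributions may otherwise depend on the whole history. We call the order *random* if, given the past, each agent goes first with probability at least $p>0$. In statements about *arbitrary* orders, any sequence of permutations is allowed, we set $p=1$, and the conclusions hold for every run.

The proof of the Fundamental Theorem applies Berge's maximum theorem. This needs continuity of the drift and the neighbourhood, which the statement does not list. Some condition of this kind is unavoidable.

**Example 2.** Take one agent, one state, two actions with rewards $1$ and $0$, and zero drift. Let $x$ be the probability of the first action. When $x<1/2$, let the neighbourhood be $\{x':|x'-x|\le(1/2-x)/2\}$. It contains a ball, as HAML requires. Yet from $x_0<1/2$ the iterates converge to $1/2$, which is not optimal.

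## 3 Our Results

### 3.1 Improvement and Near-Equilibrium Values

Write $F_k=F(\pi_k)$, $G_k=G(\pi_k)$ and $\Delta_k=F_{k+1}-F_k$. We begin with a quantitative form of the improvement lemma of Zhong et al. (2024).

**Lemma 3 (One Iteration).** *In any order, $V_{\pi_{k+1}}\ge V_{\pi_k}$ at every state, and*

$$\Delta_k\ge\sum_i\big(M^i_k+R^i_k(\pi^i_{k+1})\big),\qquad |B^i_k(s,a)-A^i_{\pi_k}(s,a)|\le H\|\pi_{k+1}-\pi_k\|.$$

*For the first agent in the order, $B^i_k=A^i_{\pi_k}$.*

For an integer $m\ge2$ and $u\ge0$, define

$$\sigma_m(\pi)=\max_{i,s,a}\ \pi^i(a|s)^{1-1/m}\,|A^i_\pi(s,a)|,$$

$$E_m(u)=\{F(\pi):\sigma_m(\pi)\le u\},\qquad W(u)=\{F(\pi):G(\pi)\le u\}.$$

For $v$ in the range $I$ of $F$, let $\sigma_m^*(v)=\min\{\sigma_m(\pi):F(\pi)=v\}$. Points count as intervals, and $|E|$ denotes the Lebesgue measure of $E$.

**Lemma 4 (Near-Equilibrium Values Are Scarce).** *There are constants $N_m$, depending only on $m$ and the format, and $N\ge1$, depending only on the format, such that in every game:*

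1. *each $E_m(u)$ is a union of at most $N_m$ intervals, and*
$$\int_0^\infty\frac{|E_m(u)|}{u^2}\,du=\int_I\frac{dv}{\sigma^*_m(v)}\le N_m;$$
2. *each $W(u)$ is a union of at most $N$ intervals, and every interval contained in $W(u)$ has length at most $Nu$.*

Both lemmas are proved in Appendix A.

### 3.2 A Quantitative Fundamental Theorem

The next condition excludes Example 2. It asks that an agent which sees a given advantage can obtain a definite gain.

**Definition 5.** A *response function* for agent $i$ is a nondecreasing function $\psi$ on $[0,H]$, with $\psi(0)=0$ and $0<\psi(u)\le u$ for $u>0$, such that $M^i_k\ge\psi(\max_{s,a}B^i_k(s,a))$ for all $k$.

The continuity conditions of Berge's theorem provide one. Suppose that the drift and the sampling distribution are jointly continuous. Suppose also that the neighbourhood is lower hemicontinuous and contains a ball, in the usual topology, around the current policy. Then the maximum in (1) is lower semicontinuous in the old joint policy and the predecessors' new policies. It is positive wherever $\max B>0$, because the drift has zero directional derivatives. Its minimum over the compact set $\{\max B\ge u\}$ and the finitely many orders is therefore positive. Take $\psi(u)$ to be the smaller of this minimum and $u$.

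Let $T_\varepsilon=\#\{k:G_k>\varepsilon\}$. This counts all bad iterations, including those after the first good one.

**Theorem 6 (Iteration Complexity of HAML).** *Let $\psi$ be a response function for every agent. Assume one of the following.*

- *(a) The order is random. Put $\omega=\psi$.*
- *(b) The order is arbitrary, and $R^i_k(\mu)\ge\chi(\|\mu-\pi^i_k\|)$ for a nondecreasing $\chi\ge0$ that is positive on $(0,\infty)$. Put $\omega(u)=\min\{\psi(u/2),\chi(u/(2nH))\}$.*

*There is a constant $C$, depending only on the format, with the following properties.*

1. *For every game, every initial policy and every $\varepsilon\in(0,H)$,*
$$\mathbb E\,T_\varepsilon\le\frac1p\min\left\{\frac{SH}{\omega(\varepsilon)},\ C\int_{\varepsilon/2}^H\frac{du}{\omega(u)}\right\}.\tag{2}$$
2. *Almost surely, the values and the return increase to those of a Nash equilibrium, and every limit point of $(\pi_k)$ is a Nash equilibrium.*
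3. *If $\omega(u)\ge cu$ for some $c>0$, then almost surely $\limsup_k\frac1k\log G_k\le-pc/C$.*

The proof is in Appendix B. Property 2 in case (a) is the Fundamental Theorem. The first bound in (2) comes from the usual potential argument. For $\omega(u)\asymp u^b$ with $b>1$, the second improves it from $\varepsilon^{-b}$ to $\varepsilon^{1-b}$. For $b=1$, it improves $1/\varepsilon$ to $\log(1/\varepsilon)$.

### 3.3 Convergence to a Single Equilibrium

**Definition 7.** The costs have *order* $q>1$ if there are constants $c_0,L,\tau,\nu>0$ such that, for all $i$ and $k$,

$$R^i_k(\mu)\ge c_0\|\mu-\pi^i_k\|^q\quad\text{for all }\mu,\tag{3}$$

and

$$R^i_k(\mu)\le L\sum_a\pi^i_k(a|s)^\nu|x_a|^q\tag{4}$$

whenever $\mu$ differs from $\pi^i_k$ only at a state $s$, with $\mu(a|s)=(1+x_a)\pi^i_k(a|s)$ and all $|x_a|\le\tau$.

A cost is *monotone* if $R^i_k(\mu')\le R^i_k(\mu)$ whenever each coordinate of $\mu'$ lies between those of $\pi^i_k$ and $\mu$.

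The squared Euclidean distance and both directions of the KL divergence have order $2$ and are monotone. The bounds (3) and (4) need not match near the boundary. Agents may therefore use different geometries and change them at every iteration.

**Theorem 8 (Policy Convergence of HAML).** *Let the costs have order $q>1$. Suppose that the update order is random, or that it is arbitrary and $q\le2$. Then the following hold.*

1. *The path has finite length:*
$$\mathbb E\sum_k\|\pi_{k+1}-\pi_k\|\le C',$$
*where $C'$ depends only on the format, $\beta$, $p$ and the constants of Definition 7. In particular, $\pi_k$ converges almost surely to a joint policy $\pi_\infty$.*
2. *Almost surely there is $\alpha>0$ such that*
$$\|\pi_k-\pi_\infty\|=O(k^{-\alpha}),\qquad V_{\pi_\infty}-V_{\pi_k}=O(k^{-(q-1)-\alpha}).$$
3. *The limit is a Nash equilibrium, provided each agent either has a response function, or has monotone costs and policies of full support at all iterations.*

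The proof is in Appendix C. Equilibria need not be isolated, strict or interior. In Property 2, the exponent $\alpha$ and the implied constants may depend on the run.

### 3.4 Casting Existing Algorithms as Instances

We consider the exact, tabular updates of Zhong et al. (2024). HAA2C has zero cost. HATRPO has zero drift and the constraint $\sum_s\rho_{\pi_k}(s)\mathrm{KL}_s\le\delta$, where $\mathrm{KL}_s=\mathrm{KL}(\pi^i_k(\cdot|s)\,\|\,\mu(\cdot|s))$. HAPPO has the drift induced by clipping. HATRL, their Algorithm 1, subtracts $C_k\max_s\mathrm{KL}_s$ from the $\rho_{\pi_k}$-weighted advantage, with $C_k=4\gamma H^2\max|A_{\pi_k}|$. All four have $\beta_k=\rho_{\pi_k}/H\ge d/H$.

**Corollary 9.**

1. *With a random order, HATRPO satisfies $\mathbb E\,T_\varepsilon=O(\log(1/\varepsilon))$, uniformly over rewards, transitions and initial policies. In every game its Nash gap almost surely decays exponentially.*
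2. *With the drift $\eta\|\mu(\cdot|s)-\pi^i_k(\cdot|s)\|_2^2$ for any $\eta>0$, no constraint and an arbitrary order, $T_\varepsilon=O(1/\varepsilon)$ with the same uniformity. The policies converge to a single Nash equilibrium.*
3. *Add any positive multiple of $\mathrm{KL}_s$ to the drift of HAPPO, HATRPO or HAA2C. From an initial policy of full support, and in an arbitrary order, the policies converge with finite length to a single Nash equilibrium. The same holds for unmodified HATRL, provided $\gamma>0$ and not all joint policies have the same value function.*

The proof is in Appendix D.

## 4 Related Work

The closest results are the asymptotic theorems of Kuba et al. (2022a) and Zhong et al. (2024). For one KL-penalised sequential scheme, Le and Ta (2026) state an $O(\varepsilon^{-2})$ bound for a randomly selected iterate.

In Markov potential games, which include our setting, independent policy gradient methods have $O(\varepsilon^{-2})$ iteration bounds (Leonardos et al., 2022; Ding et al., 2022). Sun et al. (2023) obtain $O(1/\varepsilon)$ for natural policy gradient under a suboptimality-gap condition. Etesami (2027) bounds the last-iterate gap under bandit feedback. Swenson et al. (2018) prove an exponential rate for continuous-time best-response dynamics in almost every potential game. The bounds in Corollary 9 need no gap or genericity condition and are uniform over games. Their constants are not polynomial in the size of the game, so the improvement concerns the dependence on accuracy.

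Fox et al. (2022) and Zhang et al. (2022) prove convergence of the policies for particular gradient methods, with small steps and isolated stationary points. Lin et al. (2026) prove finite length for alternating regret matching in normal-form potential games. In optimisation, finite length is classical for descent methods with quadratic sufficient decrease (Attouch et al., 2013; Bolte et al., 2014), and Chen et al. (2026) treat Bregman proximal methods. Theorem 8 needs neither a fixed geometry nor a first-order optimality condition, and it covers every $q>1$. We know of no earlier result that locates the threshold $q=2$ between random and fixed orders.

Several of our tools are borrowed. Lemma 4 uses the talweg argument of Kurdyka (1998) and D'Acunto and Kurdyka (2006). Its second part is an analogue, for the Nash gap, of the quantitative Sard theorem of Yomdin (1983). Josz (2023) derives related length bounds for gradient descent. The argument that profitable actions cannot die out is standard for multiplicative updates. The cycle in Proposition 11 is that of Powell (1973), and our addition is the mechanism that forces HATRPO to follow it. Representing a variable by several identical agents is also a known device; see Lin et al. (2026).

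## 5 Counterexamples and Analysis

We now remove the hypotheses one at a time. All games in this section have one state and $\gamma=0$. In the four statements below, proved in Appendix E, every iterate has full support and every maximiser in (1) is unique. None of the failures is caused by tie-breaking.

### 5.1 Removing the Random Order

**Theorem 10 (The Threshold Is $q=2$).** *For every $q>2$ there are a game, an initial policy and a HAML algorithm with convex costs satisfying*

$$c\|\mu-\pi^i_k\|^q\le R^i_k(\mu)\le c'\|\mu-\pi^i_k\|^q\qquad(c,c'>0)$$

*whose policies do not converge under the fixed order $1,\dots,n$.*

These costs have order $q$ and admit a response function. By Theorem 8, the same algorithm converges to a single Nash equilibrium once its order is randomised.

With zero drift, a fixed order can also destroy the original guarantee.

**Proposition 11.** *For every $\delta>0$ there are a seven-agent game, an initial policy and a fixed order for which HATRPO has $\inf_kG_k>0$.*

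### 5.2 Removing the Bounds on the Cost

Theorem 8 fails without (3), and it fails if $\nu=0$ is allowed in (4).

**Proposition 12.** *For every $\delta>0$ there are a three-agent game and an initial policy for which the policies of HATRPO, with uniformly random orders, almost surely do not converge.*

**Proposition 13.** *For every $q>1$ there are a three-agent game, an initial policy, and costs satisfying (3) and (4) with $\nu=0$, such that the policies converge under no sequence of orders.*

### 5.3 Analysis of the Iteration Bound

The dependence of (2) on $\varepsilon$ is optimal for every power $\psi(u)\asymp u^b$ with $b\ge1$. Take one agent with two actions, and let $x$ be the probability of the better one, starting from $x_0=0$.

- With rewards $1,0$, zero drift and neighbourhood $\{\mu\ge\pi_k/2\}$, we have $\psi(u)=u/2$ and $G_k=2^{-k}$. Thus $T_\varepsilon\ge\log_2(1/\varepsilon)$.
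- With rewards $4\varepsilon,0$ and cost $|x-x_k|^q/q$, we have $\psi(u)=u^b/b$ for $b=q/(q-1)$. Each step has size at most $(4\varepsilon)^{b-1}$, and $G_k>\varepsilon$ while $x_k<3/4$. Thus $T_\varepsilon\ge\frac34(4\varepsilon)^{1-b}$.

We do not compute $C$, but it must be exponential in $n$. The $n$-cube contains an induced path with $\ell=\Omega(2^n)$ edges (Abbott and Katchalski, 1988). Give its vertices the rewards $1/(\ell+1),2/(\ell+1),\dots,1$ in order, and all other vertices reward $0$. Started at the first vertex, HAA2C advances at most $n$ edges per iteration, and its gap is $1/(\ell+1)$ until it reaches the end. Applying (2) with $\omega(u)=u$, $p=1/n$ and $\varepsilon=1/(2\ell+2)$ gives $C=\Omega(2^n/n^3)$.

## 6 Conclusion

We have strengthened the Fundamental Theorem of HAML to an iteration bound with optimal dependence on the accuracy and, for costs of order $q$, to convergence of the policies. Randomising the update order is necessary for the latter exactly when $q>2$.

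Like the original theorem, our results concern exact updates in finite games. They do not cover HAPPO without a penalty. Its objective credits a good action only in proportion to that action's current probability, so it has no response function in general. It therefore also fails the continuity conditions of Section 3.2. We leave its convergence to equilibrium open.

## Appendix A. Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Put $h^i(s)=\sum_a\pi^i_{k+1}(a|s)B^i_k(s,a)$. If $h^i(s)<0$, resetting the policy at $s$ would strictly increase (1). Hence $h^i\ge0$.

Summing along the update order telescopes to

$$\sum_ih^i(s)=\mathbb E_{\mathbf a\sim\pi_{k+1}}[A_{\pi_k}(s,\mathbf a)].$$

This is the advantage decomposition of Kuba et al. (2022a). With $P_\pi$ the state transition matrix of $\pi$, the Bellman equations give

$$V_{\pi_{k+1}}-V_{\pi_k}=\sum_{t\ge0}(\gamma P_{\pi_{k+1}})^t\sum_ih^i\ \ge\ \sum_ih^i.$$

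Also $\sum_sh^i(s)\ge\sum_s\beta_k(s)h^i(s)=M^i_k+R^i_k(\pi^i_{k+1})$. This proves the bound on $\Delta_k$.

Finally, $B^i_k(s,a)$ and $A^i_{\pi_k}(s,a)$ are expectations of the same $[-H,H]$-valued function of $\mathbf a^{-i}$ under two product distributions. These distributions are at $\ell_1$ distance at most $\|\pi_{k+1}-\pi_k\|$, and they coincide if $i$ goes first. ∎

We use four standard facts (Bochnak et al., 1998; van den Dries, 1998).

- **(S1)** A set defined by a first-order formula from semialgebraic sets is semialgebraic.
- **(S2)** The members of a semialgebraic family of subsets of $\mathbb R$ are unions of a uniformly bounded number of intervals.
- **(S3)** After removing finitely many points, a semialgebraic function of one variable is $C^1$, and constant or strictly monotone, on each remaining interval. The number of points is uniformly bounded in a semialgebraic family.
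- **(S4)** As $u\downarrow0$, a semialgebraic function is either eventually zero or asymptotic to $cu^e$, with $c\ne0$ and $e$ rational.

**Proof of Lemma 4.** Fix the format and treat $(r,P)$ as parameters. The functions $F$ and $A^i_\pi(s,a)$ are rational in $(r,P,\pi)$, with non-vanishing denominators. The bounds on the numbers of intervals follow from (S1) and (S2).

*Part 1.* For $v\in I$, let $\pi(v)$ be the lexicographically smallest minimiser of $\sigma_m$ on the compact set $\{F=v\}$. By (S1) it is semialgebraic in $(r,P,v)$. By (S3), removing a bounded number of points splits $I$ into open intervals on which every coordinate of $\pi(v)$ is $C^1$, and constant or strictly monotone. A non-constant coordinate is positive on such an interval.

Differentiate the Bellman equation along this curve. Since $\sum_a\frac{d}{dv}\pi^i(a|s)=0$, we obtain

$$1=\frac{d}{dv}F(\pi(v))=\sum_{i,s,a}w(s)\,A^i_{\pi(v)}(s,a)\,\frac{d}{dv}\pi^i(a|s),$$

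where $w(s)=\sum_{s'}\sum_{t\ge0}\gamma^tP^t_{\pi(v)}(s',s)\le SH$. Therefore

$$\frac1{\sigma^*_m(v)}\le SH\sum_xx(v)^{-1+1/m}|x'(v)|,$$

where $x$ ranges over the non-constant coordinates. Each of them is monotone with values in $[0,1]$, so its term integrates to at most $m$. Summing over coordinates and intervals bounds $\int_Idv/\sigma^*_m$. The equality of the two integrals is Tonelli's theorem, since $E_m(u)=\{v:\sigma_m^*(v)\le u\}$.

*Part 2.* As $|E_m|$ is nondecreasing, Part 1 gives

$$|E_m(u)|\le u\int_u^\infty|E_m(t)|\,t^{-2}dt\le N_mu.$$

Suppose $G(\pi)\le u$. The numbers $\pi^i(a|s)A^i_\pi(s,a)$ sum to zero over $a$, and the positive ones sum to at most $u$. So each has absolute value at most $u$, which gives $\sigma_m(\pi)\le u^{1-1/m}H^{1/m}$.

Let $\ell(u)$ be the supremum, over all games of the format, of the length of an interval contained in $W(u)$. We have shown that $\ell(u)\le N_mH^{1/m}u^{1-1/m}$ for every $m$. The function $\ell$ is semialgebraic by (S1). By (S4), it either vanishes near $0$ or is asymptotic to $cu^e$ with $e\ge1-1/m$ for every $m$, that is, with $e\ge1$. Thus $\ell(u)=O(u)$ near $0$. Since $\ell$ is nondecreasing and at most $SH$, the bound $\ell(u)\le Nu$ holds for all $u\ge0$ with a suitable $N$. ∎

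## Appendix B. Proof of Theorem 6

In this appendix and the next, certain iterations are called *successful*, and each iteration succeeds with conditional probability at least $p$ given the past. This has three consequences.

- **(P1)** If $X_k\ge0$ is determined by the past, then $\mathbb E\sum_kX_k\le p^{-1}\,\mathbb E\sum_{k\text{ successful}}X_k$.
- **(P2)** Almost surely, the successful iterations have lower density at least $p$. This is the strong law for bounded martingale differences.
- **(P3)** Almost surely, if a sequence of events determined by the past occurs infinitely often, then it occurs at infinitely many successful iterations. This is Lévy's conditional Borel–Cantelli lemma.

**Step 1: successful iterations.** Call $k$ successful if $\Delta_k\ge\omega(G_k)$. Let $(i,s,a)$ attain $G_k$.

In case (a), agent $i$ goes first with probability at least $p$, and Lemma 3 then gives $\Delta_k\ge M^i_k\ge\psi(G_k)$.

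In case (b), if $B^i_k(s,a)\ge G_k/2$ then $\Delta_k\ge\psi(G_k/2)$. Otherwise, by Lemma 3, some agent moves by at least $G_k/(2nH)$, and so $\Delta_k\ge\chi(G_k/(2nH))$. Hence every iteration is successful.

**Step 2: counting.** Since $\sum_k\Delta_k\le SH$, at most $SH/\omega(\varepsilon)$ successful iterations have $G_k>\varepsilon$. With (P1), this is the first bound in (2).

Now consider the successful iterations with $u<G_k\le2u$. Their values $F_k$ lie in $W(2u)$. These values are at least $\omega(u)$ apart, because $F_k$ is nondecreasing. By Lemma 4 and $\omega(u)\le u$, their number is at most

$$N\Big(1+\frac{2Nu}{\omega(u)}\Big)\le\frac{3N^2u}{\omega(u)}\le6N^2\int_{u/2}^u\frac{dt}{\omega(t)}.$$

Sum over $u=2^j\varepsilon<H$, $j\ge0$, and apply (P1). This proves Property 1 with $C=6N^2$.

**Step 3: limit points.** Almost surely every $T_\varepsilon$ is finite, so $G_k\to0$. By continuity of $G$, all limit points are Nash equilibria. The values are monotone, so they converge to the value of any limit point. This proves Property 2.

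**Step 4: the last iterate.** Let $F_\infty=\lim F_k$ and $f_k=F_\infty-F_k$. We claim that $f_k\le NG_k$ for large $k$. This is clear if $f_k$ is eventually zero, so suppose it is always positive.

The function $G^*(v)=\min\{G(\pi):F(\pi)=v\}$ is semialgebraic, hence monotone on an open interval with right endpoint $F_\infty$. It is nonincreasing there, because $0\le G^*(F_k)\le G_k\to0$. Thus $[F_k,F_\infty)\subseteq W(G_k)$ for large $k$, and Lemma 4 gives the claim.

If $\omega(u)\ge cu$, each late successful iteration therefore has

$$f_{k+1}\le f_k-cG_k\le e^{-c/N}f_k.$$

Fix $0<\lambda<pc/N$. By (P2), $f_k\le e^{-\lambda k}$ for large $k$. At a successful iteration we have $cG_k\le\Delta_k\le f_k$. So the event $cG_k>e^{-\lambda k}$ occurs at only finitely many successful iterations. By (P3) it occurs only finitely often. Since $C\ge N$, Property 3 follows. ∎

## Appendix C. Proof of Theorem 8

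Decreasing $\nu$ and $\tau$ preserves (4), so assume $\nu,\tau\le1$. Put $q'=q/(q-1)$, fix an integer $m\ge q/\nu$, and omit the subscript $m$ from $\sigma$, $\sigma^*$ and $E$. In Steps 1–3, constants, including those hidden in $\lesssim$, depend only on the quantities listed in Property 1. By Lemma 3 and (3),

$$\|\pi_{k+1}-\pi_k\|\lesssim\Delta_k^{1/q}.\tag{5}$$

**Step 1: a trial update.** Fix $i,s,a$, and write $y=\pi^i_k(a|s)$ and $B=B^i_k(s,a)$. Let $\delta_a$ be the point mass at $a$. Change the policy only at $s$, to

$$\mu(\cdot|s)=\pi^i_k(\cdot|s)+\operatorname{sign}(B)\,ty\,\big(\delta_a-\pi^i_k(\cdot|s)\big),\qquad t=\kappa\,(y^{1-\nu}|B|)^{1/(q-1)}.$$

Choose the constant $\kappa>0$ so that $\kappa H^{1/(q-1)}\le\tau$ and $L|\mathcal A^i|\kappa^{q-1}\le\beta/2$ for all $i$.

The relative change is at most $t\le\tau$ at $a$ and at most $ty$ at the other actions. So $\mu$ is a policy, and (4) gives

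$$R^i_k(\mu)\le L|\mathcal A^i|\,t^qy^\nu=L|\mathcal A^i|\kappa^{q-1}\,ty|B|\le\tfrac12\beta\,ty|B|.$$

The linear term in (1) is at least $\beta ty|B|$. Hence

$$\Delta_k\ge M^i_k\ge\tfrac12\beta\kappa\,\big(y^{1-\nu/q}|B|\big)^{q'}\ge\tfrac12\beta\kappa\,\big(y^{1-1/m}|B|\big)^{q'}.\tag{6}$$

**Step 2: successful iterations.** We claim that, for a constant $c>0$, the inequality

$$\Delta_k\ge c\,\sigma(\pi_k)^{q'}\tag{7}$$

holds with conditional probability at least $p$. Call $k$ successful when it holds.

For a random order, (7) follows from (6) whenever an agent attaining $\sigma(\pi_k)$ goes first. For an arbitrary order, (5), (6) and Lemma 3 give

$$\sigma(\pi_k)\lesssim\Delta_k^{1/q'}+\Delta_k^{1/q}.$$

If $q\le2$, then $1/q\ge1/q'$. Since $\Delta_k\le SH$, the first term absorbs the second, and (7) holds at every iteration. This is the only use of $q\le2$.

**Step 3: finite length.** Put $\eta_j=2^{-j}SH$ and $u_j=(2\eta_j/c)^{1/q'}$. For $j\ge1$, consider the successful iterations with $\eta_j<\Delta_k\le2\eta_j$. By (7), their values $F_k$ lie in $E(u_j)$. These values are more than $\eta_j$ apart, so there are at most $N_m+|E(u_j)|/\eta_j$ of them. Therefore

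$$\sum_{k\text{ successful}}\Delta_k^{1/q}\le\sum_{j\ge1}(2\eta_j)^{1/q}\Big(N_m+\frac{|E(u_j)|}{\eta_j}\Big)\lesssim1+\sum_{j\ge1}\frac{|E(u_j)|}{u_j}.$$

Moreover,

$$\int_{u_j}^{u_{j-1}}\frac{|E(u)|}{u^2}\,du\ge\big(1-2^{-1/q'}\big)\frac{|E(u_j)|}{u_j}.$$

By Lemma 4, the sum over successful iterations is thus bounded by a constant on every run.

The quantity $X_k=(c\,\sigma(\pi_k)^{q'})^{1/q}$ is determined by the past. It is at most $\Delta_k^{1/q}$ at successful iterations and exceeds $\Delta_k^{1/q}$ at the others. By (P1),

$$\mathbb E\sum_{k\text{ unsuccessful}}\Delta_k^{1/q}\le\mathbb E\sum_kX_k\le\frac1p\,\mathbb E\sum_{k\text{ successful}}\Delta_k^{1/q}.$$

With (5), this proves Property 1.

**Step 4: rates.** Let $F_\infty=F(\pi_\infty)$ and $f_k=F_\infty-F_k$. If some $f_k$ is zero, the policies are eventually constant by (5). So suppose all are positive.

Since $1/\sigma^*$ is integrable, (S4) gives $\sigma^*(F_\infty-f)\asymp f^e$ as $f\downarrow0$, with $e<1$. Choose $\theta$ with $\max\{e,1/q'\}<\theta<1$, and put $b=\theta q'-1$. Then $0<b<1/(q-1)$, and $\sigma(\pi_k)\ge f_k^\theta$ for large $k$.

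At late successful iterations, (7) gives $f_{k+1}\le f_k(1-cf_k^b)$, and hence $f_{k+1}^{-b}\ge f_k^{-b}+bc$. By (P2), $f_k=O(k^{-1/b})$. Write $1/b=q-1+q\alpha$ with $\alpha>0$. The bound on the values follows from $0\le V_{\pi_\infty}(s)-V_{\pi_k}(s)\le f_k$. By Hölder's inequality,

$$\sum_{k=K}^{2K-1}\Delta_k^{1/q}\le K^{1-1/q}f_K^{1/q}=O(K^{-\alpha}).$$

Summing over $K,2K,4K,\dots$ and using (5) proves Property 2.

**Step 5: Nash equilibrium.** By Lemma 3, $B^i_k\to A^i_{\pi_\infty}$. If agent $i$ has a response function, then $\psi(\max B^i_k)\le\Delta_k\to0$, so $A^i_{\pi_\infty}\le0$.

Suppose instead that its costs are monotone and its policies have full support. Assume that $\mathcal K=\{a:A^i_{\pi_\infty}(s,a)>0\}$ is non-empty at some state $s$. Letting $k\to\infty$ in (6) gives $\pi^i_\infty(\mathcal K|s)=0$. For large $k$, every action in $\mathcal K$ has a strictly larger value of $B^i_k(s,\cdot)$ than every action outside it.

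If the mass of $\mathcal K$ fell at such an iteration, some $a\in\mathcal K$ would lose mass and some $a'\notin\mathcal K$ would gain mass. Returning a small amount from $a'$ to $a$ would strictly increase the linear term in (1) without increasing the cost. This contradicts optimality.

So $\pi^i_k(\mathcal K|s)$ is positive and eventually nondecreasing, and it cannot tend to zero. This contradiction shows that $A^i_{\pi_\infty}\le0$ in this case too. Hence $G(\pi_\infty)=0$. ∎

## Appendix D. Proof of Corollary 9

For Parts 1 and 2, let $(s,a)$ attain $u=\max B^i_k$. Try $\mu(\cdot|s)=(1-t)\pi^i_k(\cdot|s)+t\delta_a$, leaving the other states unchanged. The linear term in (1) is then $\beta_k(s)tu$.

*Part 1.* We have $\mathrm{KL}_s\le-\log(1-t)$, so $t=1-e^{-\delta/H}$ is feasible. Thus $\psi(u)=\beta(1-e^{-\delta/H})u$ is a response function, and Theorem 6(a) applies.

*Part 2.* The drift of the trial policy is at most $2\eta t^2$. Taking $t=\min\{1,u/(4\eta)\}$ gives $\psi(u)=\beta\min\{u/2,u^2/(8\eta)\}$. The costs have order $2$. Apply Theorem 6(b), with $\omega(u)\asymp u^2$, and Theorem 8.

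*Part 3.* Losing full support has infinite cost, so all iterates have full support. In the notation of (4),

$$\mathrm{KL}_s=\sum_a\pi^i_k(a|s)\big(x_a-\log(1+x_a)\big).$$

Each summand grows as $x_a$ moves away from $0$. The KL penalties and the KL constraint are therefore monotone. The bracket is at most $x_a^2$ for $|x_a|\le1/2$. This gives (4) with $q=2$ and $\nu=1$, and the HATRPO constraint is met when $\tau\le1/2$ and $H\tau^2\le\delta$. Pinsker's inequality gives (3).

HAPPO's drift with clip range $\epsilon$ is a non-negative combination of the functions $(x_a-\epsilon)_+$ and $(-x_a-\epsilon)_+$ (Zhong et al., 2024, Section 3.4). It is monotone and vanishes when all $|x_a|\le\epsilon$.

HATRL has the form (1) with $R^i_k=(C_k/H)\max_s\mathrm{KL}_s$, and $C_k\le4H^3$. If $A_\pi$ vanished identically for some $\pi$, the performance difference lemma would give all policies the same value function. So $C_k$ is bounded away from zero, by compactness. Theorem 8 now applies in every case. ∎

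## Appendix E. Proofs for Section 5

A function $\Phi$ that is affine in each agent's mixed strategy is the expected reward of a one-state game. The linear term in (1) is then the agent's displacement paired with the gradient of $\Phi$ at its turn.

We may describe strategies in any affine coordinates. We may also ignore the range of $\Phi$. Shifting the reward, and scaling the reward and costs by one positive constant, leaves the iterates unchanged.

### E.1 Proof of Theorem 10

We prescribe a path that circles forever. We then build a game in which each agent sees a small gradient pointing along the path, and choose costs that make the agent follow it. Here $|\cdot|$ is the Euclidean norm, and iterations start at $k=1$.

**Step 1: the path and the game.** Since $q>2$, we can choose $n\ge5$ so that $a=(q-1)/n$ satisfies $a(n-1)>1$. Put

$$y_k=k^{-a},\qquad z_k=(\cos\log k,\ \sin\log k,\ y_k),\qquad w_k=z_{k+1}-z_k.$$

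The sequence $(z_k)$ does not converge.

Each agent $j$ controls a vector $z^j\in\mathbb R^3$ with third coordinate $y^j$. Agent $n$ also controls a skew-symmetric $3\times3$ matrix $\Omega$ and vectors $\lambda^1,\dots,\lambda^{n-2}\in\mathbb R^3$. Agent $1$ also controls $\lambda^{n-1}\in\mathbb R^3$. Define

$$\Phi=-\prod_{j=1}^ny^j-\tfrac12(z^1-z^3)^\top\Omega\,(z^2-z^4)+\sum_{j=1}^{n-1}\langle\lambda^j,z^j-z^{j+1}\rangle.$$

No monomial contains two variables of the same agent, so $\Phi$ is affine in each agent's variables.

In iteration $k$, each $z^j$ will move from $z_k$ to $z_{k+1}$. Agent $1$ will set $\lambda^{n-1}$ to $\lambda^{n-1}_k$. Agent $n$ will set its auxiliary variables to $\Omega_{k+1}$ and $\lambda^j_{k+1}$. These values are defined below, and every variable starts at its value with index $1$.

**Step 2: the gradients.** At the turn of agent $1$ we have $z^{n-1}=z^n$. At the turn of agent $n$ we have $z^1=\dots=z^{n-1}$. So every auxiliary variable has zero gradient at its owner's turn.

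Let $\mathbf e=(0,0,1)$. At the turn of agent $j$, the first two terms of $\Phi$ have the following gradient in $z^j$:

$$v^j_k=-y_{k+1}^{\,j-1}y_k^{\,n-j}\,\mathbf e+\tfrac12\mathbf 1_{\{j\in\{2,3\}\}}\,\Omega_kw_k.$$

The superscripts on $y_k$ and $y_{k+1}$ are powers. Put

$$b_k=-\sum_{j=1}^ny_{k+1}^{\,j-1}y_k^{\,n-j}\,\mathbf e,\qquad\Omega_k=\frac{w_kb_k^\top-b_kw_k^\top}{|w_k|^2},\qquad g_k=\frac{\langle b_k,w_k\rangle}{n|w_k|^2}\,w_k.$$

Then $\sum_jv^j_k=b_k+\Omega_kw_k=ng_k$. Define $\lambda^j_k=\sum_{l\le j}(g_k-v^l_k)$, so that $\lambda^0_k=\lambda^n_k=0$. The full gradient in $z^j$ at the turn of agent $j$ is

$$v^j_k+\lambda^j_k-\lambda^{j-1}_k=g_k.$$

**Step 3: sizes.** Telescoping gives

$$\langle b_k,w_k\rangle=y_k^n-y_{k+1}^n=k^{1-q}-(k+1)^{1-q}\asymp k^{-q}.$$

Taylor expansion gives

$$kw_k=(-\sin\log k,\ \cos\log k,\ -ak^{-a})+O(1/k),\qquad kb_k=-nk^{1-a(n-1)}\mathbf e+O(1/k).$$

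Because $a(n-1)>1$, both sequences are bounded and have increments $O(1/k)$. Also $|kw_k|\to1$. The formula for $\Omega_k$ is unchanged when $w_k$ and $b_k$ are both multiplied by $k$. Hence $\Omega_k$ is bounded and $\Omega_{k+1}-\Omega_k=O(1/k)$. It follows that $v^j_k$, $g_k$ and $\lambda^j_k$ are all $O(1/k)$.

All variables are thus bounded. Identify each agent's mixed strategies with a full-dimensional simplex containing its path in the interior.

Let $\xi$ be an agent's full prescribed displacement in iteration $k$, and $g$ the full gradient it sees. We have shown that

$$|\xi|\asymp k^{-1},\qquad|g|\asymp k^{1-q},\qquad\langle g,\xi\rangle=\langle b_k,w_k\rangle/n\asymp k^{-q}.\tag{8}$$

**Step 4: the costs.** For a displacement $\zeta$, let $\zeta^\perp$ be its component orthogonal to $\xi$, and put $t(\zeta)=\langle g,\zeta\rangle/\langle g,\xi\rangle$. Give the agent the convex cost

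$$R(\zeta)=\frac{\langle g,\xi\rangle}{q}\left(t(\zeta)^2+\frac{|\zeta^\perp|^2}{|\xi|^2}\right)^{q/2}.$$

The objective $\langle g,\zeta\rangle-R(\zeta)$ is maximised exactly when $\zeta^\perp=0$ and $t(\zeta)=1$, that is, at $\zeta=\xi$. By induction, the agents follow the prescribed path.

Write $\zeta=h\xi+\zeta^\perp$. By (8), $|t(\zeta)-h|\lesssim|\zeta^\perp|/|\xi|$. The bracket in $R$ is therefore comparable to $h^2+|\zeta^\perp|^2/|\xi|^2=|\zeta|^2/|\xi|^2$. Using (8) again, $R(\zeta)\asymp|\zeta|^q$, uniformly in $k$.

The iterates are distinct, so these costs can be written as functions of the current joint policy. At all other joint policies, use $|\zeta|^q$. The result is non-negative with zero gradient at $\zeta=0$, so it is a valid HAML drift. ∎

### E.2 Proofs of Propositions 11–13

All agents below have two actions. A variable $e_j$ is the probability of one action. A variable $x,y,z\in[-1,1]$ represents the probability $(1+x)/2$, and so on.

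For an agent with full support, the HATRPO constraint is a closed interval of strategies with full support. If the agent's partial derivative is non-zero, its unique maximiser is the corresponding endpoint. By Appendix D, this move covers at least the fraction $1-\exp(-\delta)$ of the distance to the preferred action.

**Proof of Proposition 11.** Choose $t\in(0,1)$ with $t\log\frac{1+t}{1-t}=\delta$. The left side is the KL divergence, in either direction, between the strategies $t$ and $-t$. Use the order $e_1,x,e_2,y,e_3,z,e_4$ and the reward

$$\Phi=xy+yz+zx-3\sum_{j=1}^4e_j+(e_2-e_1)xy+(e_3-e_2)yz+(e_4-e_3)zx.$$

Start from $e_j=1/2$ and $(x,y,z)=(-t,t,-t)$.

Every $\partial\Phi/\partial e_j$ is negative everywhere. So in each iteration the four variables $e_j$ start equal and fall by the same amount $\eta>0$. At their turns, $x$, $y$ and $z$ see the derivatives $\eta t$, $-\eta t$ and $\eta t$, and they move to $(t,-t,t)$.

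Since $\Phi$ is even in $(x,y,z)$, the same calculation applies with all signs reversed, and the triple alternates forever. At the start of every iteration, $|\partial\Phi/\partial y|=2t$ and $|y|=t<1$. The gap is therefore bounded away from zero. ∎

**Proof of Proposition 12.** Fix $\kappa\in(\exp(-\delta),1)$ and let

$$\Phi=-2(e_1+e_2)+x(e_1-\kappa e_2).$$

Start from the uniform policy. In every iteration both $e_j$ fall from a common value $e$ to a common value $e'\in(0,\exp(-\delta)e]$.

The derivative seen by $x$ is negative when the order is $e_1,x,e_2$, and positive for the other five orders. Almost surely both signs occur infinitely often. Each move covers at least a fixed fraction of the distance to $-1$ or to $1$, respectively. A limit of $x_k$ would have to equal both. ∎

**Proof of Proposition 13.** Let $\Phi=-2(e_1+e_2)+x(e_1-e_2)$. Starting from a large index $k$, prescribe

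$$e_{1,k}=k^{1-q}(2+\sin\log\log k),\qquad e_{2,k}=2k^{1-q}.$$

The relative decrements $t_{j,k}=1-e_{j,k+1}/e_{j,k}$ are asymptotic to $(q-1)/k$.

At its turn, agent $j\in\{1,2\}$ sees a derivative $-b$ with $b\in[1,3]$. Give it the cost

$$\frac wq\,\Big|\frac e{e_{j,k}}-1\Big|^q,\qquad w=b\,e_{j,k}\,t_{j,k}^{1-q}\asymp1.$$

Its unique maximiser is $e_{j,k+1}$.

Start the third agent at $x=0$. Give it the drift $|x-x_k|^q/q$ and the neighbourhood $\{\mu\ge\pi^3_k/2\}$, which preserves full support. All three costs satisfy (3), and they satisfy (4) with $\nu=0$ and $\tau=1/2$.

In any order, the third agent sees the derivative

$$g_k=k^{1-q}\big(\sin\log\log k+O(1/k)\big).$$

It moves towards $\operatorname{sign}(g_k)$ by the smaller of $|g_k|^{1/(q-1)}$ and half the remaining distance.

On the successive stretches where $\sin\log\log k\ge1/2$, we have $|g_k|^{1/(q-1)}\asymp1/k$, and the sums of $1/k$ over these stretches tend to infinity. Hence $\limsup x_k=1$. The stretches where $\sin\log\log k\le-1/2$ give $\liminf x_k=-1$ in the same way. ∎
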